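# The Limits of Balanced State Attractor Prediction in Decision-Making Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial threshold-linear network (CTLN) on a directed acyclic graph (DAG) has one attractor for each sink. Sadiq proposed reading the bias of such a circuit from the attractor reached from its balanced state. He gave a graph algorithm whose predictions were about 92% correct in simulations, and asked for a better one. We show what stands in the way of an exact algorithm, using *graded* DAGs: layered graphs with two sinks and in-degree at most two. Our lower bounds hold for each fixed legal choice of parameters. They apply to the trajectory from the balanced state, whenever that state exists, and to the trajectory from rest.

In Chapter 2, we prove an exact decision rule for graded DAGs. In Chapter 3, we show that neurons multiply differences between their inputs as they fall silent. For every large $n$, this gives a DAG on at most $n$ vertices whose trajectory converges to one sink but keeps the other firing until at least time $2^{n/8}/n^5$. In Chapter 4, we prove that predicting the winning sink is as hard as PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. In Chapter 5, we show that this is sharp in two senses. In-degree one is easy. For rational parameters, prediction on graded DAGs, given a promised bound in binary on the time of the decision, is polynomial-time Turing equivalent to PosSLP.

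# Chapter 1 | Introduction

Two options can look evenly matched by every count we think to make, and still one of them gets chosen. If the choice is made by a small circuit whose wiring we know completely, we might expect to find the preference written in the wiring. Failing that, we might expect to run the circuit and watch.

**Question:** How hard is it to tell what a known circuit will choose?

## 1.1 DAG CTLNs and Balanced States

The CTLN of a directed graph $G$ on $n$ vertices [2] is the system

$$\dot x=-x+[Wx+\theta\mathbf 1]_+,\qquad W_{ij}=\begin{cases}0& i=j,\\ -1+\varepsilon& j\to i,\\ -1-\delta&\text{otherwise.}\end{cases}$$

The parameters are *legal* if $\theta,\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$. We write $y=Wx+\theta\mathbf 1$ and call neuron $i$ *active* when $y_i>0$. If $G$ is a DAG, every trajectory converges to a fixed point [3, Theorem 10.2]. The stable fixed points are the points $\theta e_i$ with $i$ a sink [2].

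A *balanced state* is a state with $y=0$. Sadiq [1, Chapter 6] takes the bias of the circuit to be the attractor reached from it. His Algorithm 2 predicts that attractor by comparing the in-degrees of the sinks along a filtration of $G$, and his Question 3 asks how the prediction can be improved. His main tool is the *localized path polynomial* $p_i^G(z)$, whose coefficient of $z^k$ counts the paths of length $k$ ending at $i$.

**Definition 1.** A **uniform start** is a state with $y=c\mathbf 1$, where $c=0$ (a balanced state) or $c=\theta$ (for instance the rest state $x=0$). If the trajectory converges to $\theta e_i$, then $i$ is the **winner**. The **commitment time** is then the supremum of the times at which another neuron is active.

**Definition 2.** A DAG is **graded** if its vertices split into layers $V_0,\dots,V_m$, with $m\ge2$, such that:

- every edge goes from one layer to the next;
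- vertices of $V_1$ have in-degree 1 or 2, and vertices of later layers have in-degree 2;
- the sinks are exactly the two vertices of $V_m$, labeled 1 and 2.

The Balanced State Theorem of [1] gives a nonnegative balanced state whenever $(\varepsilon+\delta)/(1+\delta)\le1/d_{\max}$, where $d_{\max}$ is the maximum in-degree. So every graded DAG has one at the standard values $\varepsilon=0.25$, $\delta=0.5$.

## 1.2 Exact Arithmetic and Earlier Work

A *straight-line program* of length $s$ starts from $g_0=1$ and forms each of $g_1,\dots,g_s$ as the sum, difference or product of two earlier terms. PosSLP asks whether $g_s>0$. Polynomial time with a PosSLP oracle has exactly the power of polynomial time with unit-cost exact arithmetic and comparisons [4]. PosSLP is not known to lie in NP, or even in the polynomial hierarchy; see [5] for a recent upper bound. It is also not known to be NP-hard.

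Šíma and Orponen [6] built exponentially long transients in continuous-time Hopfield networks, using tuned weights to simulate a counter. Our networks have only two nonzero weights, and each neuron switches off at most once. Doron-Arad and Mossel [7] derive hardness from straight-line programs for feedforward networks with polynomial activations. A feedforward ReLU network with rational weights can be evaluated exactly in polynomial time, so continuous time is essential here. We know of no published lower bound for Sadiq's prediction problem.

Three ideas are borrowed. Our comparison of layers is a form of the domination arguments in [2, 3]. Our product gate is wired like the parity gadget of Cai, Fürer and Immerman [8]. Shrinking signals by repeated squaring until a curved function multiplies them almost exactly is a known device; see [9].

## 1.3 Summary of Results

- **Theorem 1** gives the winner of a graded DAG, and its commitment time to within 1, from one number attached to each sink.
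- **Theorem 2** constructs graded DAGs with exponential commitment time. Their uniform starts lie doubly exponentially close to the basin of the loser.
- **Theorem 3** shows that finding the winner of a graded DAG is PosSLP-hard, even when the sinks have equal localized path polynomials.
- **Theorem 4** is the matching upper bound for graded DAGs, for rational parameters and a promised bound on the commitment time.

Throughout, legal parameters are fixed and trajectories begin at a uniform start. Implied constants, and the meaning of "large", depend only on the parameters. The letter $E$ denotes a bound of the form $2^{O(n^3)}$, which may change from line to line. We put

$$a=1+\delta,\qquad b=\varepsilon+\delta,\qquad \nu=\frac{\delta\theta}{2an},\qquad t_1=\frac1{2an}.$$

# Chapter 2 | Decision-Making Dynamics of Graded DAGs

Differentiating $y$ gives $\dot y=-y+\theta\mathbf 1+W[y]_+$, that is,

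$$\dot y_i=-y_i+a[y_i]_++b\sum_{j\to i}[y_j]_++v,\qquad v=\theta-a\sum_j[y_j]_+. \tag{1}$$

All feedback passes through the single function $v$. We will never solve for $v$, which depends on the whole graph. We only need a few bounds on it and on

$$U(t)=c+\int_0^te^{-\delta u}v(u)\,du.$$

## 2.1 The Common Input

**Lemma 1.** *Let $G$ be any graph with $n\ge2$.*

(a) *We have $-an\theta\le y_i\le\theta$ and $|v|\le an\theta$, and $v$ is $O(n^2)$-Lipschitz.*

(b) *There is a time $t_*\le1+1/\delta$ such that $v$ decreases and $U>0$ on $(0,t_*]$, and $v\le-\nu$ on $[t_*,\infty)$.*

(c) *We have $U(t)\ge\theta t/4$ on $[0,t_1]$.*

*Proof.* Since $W\le0$, we have $\dot y_i\le\theta-y_i$. So $y_i\le\theta$ and $|v|\le an\theta$. Then $\dot y_i\ge-y_i+v$ gives $y_i\ge-an\theta$.

An active neuron satisfies $\delta y_i+v\le\dot y_i\le\theta$. Summing over the $k$ active neurons gives, almost everywhere,

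$$-an\theta\le\dot v\le-\delta(\theta-v)-akv. \tag{2}$$

This proves (a). It also gives $\dot v\le-\delta\theta/2$ when $-\nu\le v\le0$. So once $v\le-\nu$, this remains true.

**Case 1: $c=\theta$.** Here $v(0)=\theta(1-an)\le-\nu$, so we take $t_*=0$. On $[0,t_1]$ we have $U\ge\theta-an\theta t\ge\theta/2$.

**Case 2: $c=0$.** Here $v(0)=\theta$. The inequality $\dot y_i\ge\delta y_i+v$ holds for inactive neurons too, so $y_i\ge e^{\delta t}U$. Thus all neurons are active until the first zero $t_0$ of $v$, and (2) gives $\dot v\le-\delta\theta$ there. So $t_0\le1/\delta$, and $v$ then decreases to $-\nu$ at a time $t_*\le t_0+1/(an)$.

By (2), $v\ge\theta(1-ant)$. Hence

$$\int_0^{t_0}v\ge\frac{\theta}{2an}>\frac{\nu}{an}\ge\int_{t_0}^{t_*}|v|.$$

Since $e^{-\delta u}$ decreases, $U>0$ on $(0,t_*]$. On $[0,t_1]$ we have $v\ge\theta/2$ and $e^{-\delta t}\ge1/2$, which gives (c). ∎

## 2.2 The Layers Fall Silent in Order

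Now let $G$ be graded. Define, layer by layer,

$$w_i=U+\sum_{j\to i}\mathcal Iw_j,\qquad\text{where}\quad \mathcal Iw(t)=b\int_0^t[w(u)]_+\,du. \tag{3}$$

**Proposition 1.** (a) *If $j\in V_{\ell}$ and $i\in V_{\ell+1}$, then $w_i-w_j$ is nonnegative and nondecreasing.*

(b) *Each $i$ has a switching time $\tau_i\in(\max(t_*,t_1),\infty]$ such that $w_i$ and $y_i$ are positive on $(0,\tau_i)$ and negative after $\tau_i$. Moreover $[y_i]_+=e^{\delta t}[w_i]_+$. In particular, $w_i\le\theta e^{-\delta t}$.*

*Proof.* (a) The difference starts at 0. Vertex $i$ has at least as many in-neighbors as $j$. By induction, each in-neighbor of $i$ has $w$ at least as large as each in-neighbor of $j$. So $\dot w_i\ge\dot w_j$.

(b) We have $w_i\ge U>0$ on $(0,\max(t_*,t_1)]$. If $w_i\le0$ at a later time, then (a) gives $w_j\le0$ for all $j\to i$, so $\dot w_i=\dot U<0$. This gives $\tau_i$.

Consider the function equal to $e^{\delta t}w_i$ up to $\tau_i$ and to $\int_{\tau_i}^te^{-(t-u)}v(u)\,du<0$ afterwards. By induction on the layer, it solves the scalar equation (1) for $y_i$ with the given $v$. By uniqueness it equals $y_i$. ∎

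Let $\tau_\ell^-$ and $\tau_\ell^+$ be the first and last switching times in $V_\ell$. Put $\tau_{-1}^+=t_*$ and $T=\tau_{m-1}^+$.

**Lemma 2.** *For $0\le\ell<m$:*

(a) *$e^{\delta(\tau_\ell^+-\tau_{\ell-1}^+)}=O(n)$. Hence $T=O(n\log n)$.*

(b) *$\tau_{\ell+1}^--\tau_\ell^+\ge1/E$.*

*Proof.* (a) Let $t_0=\tau_{\ell-1}^+$, which is finite by induction. Take $j\in V_\ell$ and an edge $j\to i$, and suppose that $t$ is finite with $t_0+1\le t\le\tau_j$.

At times $u\ge t_0$ we have $\dot w_j=\dot U\le-\nu e^{-\delta u}$. Since $w_j(t_0+1)\ge0$, it follows that $w_j\ge\frac\nu2e^{-\delta(t_0+1)}$ on $[t_0,t_0+\frac12]$. After $t_0$ we also have $\dot w_i-\dot w_j\ge b[w_j]_+$. Therefore

$$\theta e^{-\delta t}\ge w_i(t)-w_j(t)\ge\frac{b\nu}4e^{-\delta(t_0+1)},$$

and so $e^{\delta(t-t_0)}=O(n)$.

(b) On $[0,t_1]$ the brackets in (3) can be dropped. Take $j\in V_\ell$ and $i\in V_{\ell+1}$. Matching in-neighbors as in Proposition 1(a), Lemma 1(c) and induction give

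$$w_i-w_j\ge\frac\theta4\,\frac{b^{\ell+1}t^{\ell+2}}{(\ell+2)!}\quad\text{on }[0,t_1].$$

The difference is nondecreasing, so $w_i(\tau_j)\ge1/E$. Since $\dot w_i\ge-an\theta$, we get $\tau_i-\tau_j\ge1/E$. ∎

## 2.3 An Exact Decision Rule

**Definition 3.** The **mass** of a non-sink $j$ is $M_j=b\int_0^{\tau_j}w_j$. The **score** of a vertex $i$ is $S_i=\sum_{j\to i}M_j$.

For $i\in V_\ell$ and $t\ge\tau_{\ell-1}^+$, equation (3) reads $w_i=U+S_i$.

**Theorem 1.** *Let $G$ be graded. If $S_1=S_2$, the trajectory converges to the saddle point supported on $\{1,2\}$. Otherwise the sink with the larger score wins, and the commitment time lies between $L-1$ and $L$, where*

$$L=\frac1\delta\ln\frac{\theta}{|S_1-S_2|}.$$

*Proof.* After time $T$ only sinks can be active. At least one is, because $v<0$. If $S_1=S_2$, then $y_1=y_2>0$ after $T$, and (1) gives $y_1\to\theta/(2+\delta)$.

Suppose that $S_1>S_2$. From $T$ until $\tau_2$ we have $y_1-y_2=e^{\delta t}(S_1-S_2)\le\theta$, so $\tau_2\le L$. At $\tau_2$, the inequality $v<0$ gives $y_1>\theta/a$. So $\tau_2>L-\delta^{-1}\ln a\ge L-1$. Afterwards $\dot y_1=\theta-y_1$.

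In both cases $\dot x=-x+[y]_+$ gives the limit of $x$. ∎

# Chapter 3 | Multiplication at the Threshold

The goal of this chapter is the following example.

**Theorem 2.** *For every large $n$ there is a graded DAG on at most $n$ vertices, with at most four in each layer, such that from each uniform start:*

(a) *sink 1 wins;*

(b) *the commitment time is at least $2^{n/8}/n^5$;*

(c) *some point of $\mathbb R^{V(G)}$ within distance $2^{-2^{n/8}/n^5}$ of the start lies in the basin of sink 2.*

*The graph does not depend on the parameters, and its sinks have equal localized path polynomials.*

## 3.1 Signals and Gates

We create every vertex together with a *twin* that has the same in-neighbors, and hence the same $w$. For $i,j\in V_\ell$, let $\langle i,j\rangle$ be a new vertex of $V_{\ell+1}$ with edges from $i$ and from the twin of $j$. This allows $i=j$. Once the sinks are chosen, we delete every other vertex that has no path to them. We do not distinguish a vertex from its twin. All dynamical quantities refer to the finished graph.

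**Definition 4.** A **signal** in layer $\ell$ is an ordered pair $P=(i,i')$ of vertices of $V_\ell$. Its **profile** is $D_P=w_i-w_{i'}$. For $\ell<m$, its **value** is $\mu(P)=M_i-M_{i'}$. Given a second signal $Q=(j,j')$ in the same layer, define

$$-P=(i',i),\qquad P\oplus Q=\big(\langle i,j\rangle,\langle i',j'\rangle\big),$$

$$P\otimes Q=\Big(\big\langle\langle i,j\rangle,\langle i',j'\rangle\big\rangle,\ \big\langle\langle i,j'\rangle,\langle i',j\rangle\big\rangle\Big).$$

**Remark 1.** Both members of $P\otimes Q$ have localized path polynomial $1+2z+z^2(p_i^G+p_{i'}^G+p_j^G+p_{j'}^G)$. If two signals each have members with equal polynomials, then so does their sum under $\oplus$.

So path counts cannot separate the two members of a product. The threshold can.

**Lemma 3 (Product Lemma).** *Let $P,Q$ be signals in layer $\ell$. The profile $D_{P\otimes Q}$ is monotone and vanishes up to time $\tau_{\ell+1}^-$. From time $\tau_{\ell+1}^+$ on, it equals*

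$$\frac{b}{|\dot U(\xi)|}\,\mu(P)\,\mu(Q)\qquad\text{for some }\xi\in[\tau_{\ell+1}^-,\tau_{\ell+1}^+].$$

*Proof.* By (3),

$$\dot D_{P\otimes Q}=b\big([w_{\langle i,j\rangle}]_++[w_{\langle i',j'\rangle}]_+-[w_{\langle i,j'\rangle}]_+-[w_{\langle i',j\rangle}]_+\big).$$

Before $\tau_{\ell+1}^-$ the brackets can be dropped, and the terms cancel. After $\tau_{\ell+1}^+$ all four terms vanish.

In between, layer $\ell$ is silent. Put $\mu=\mu(P)$, $\mu'=\mu(Q)$ and $z(t)=U(t)+M_{i'}+M_{j'}$. Then $\dot D_{P\otimes Q}=b\,\psi(z(t))$, where

$$\psi(z)=[z+\mu+\mu']_++[z]_+-[z+\mu]_+-[z+\mu']_+=\int_0^{\mu}\big(1_{z+u>-\mu'}-1_{z+u>0}\big)\,du.$$

The last expression shows that $\psi$ does not change sign and that $\int_{\mathbb R}\psi=\mu\mu'$.

On $[\tau_{\ell+1}^-,\tau_{\ell+1}^+]$ the function $z(t)$ is strictly decreasing. All four bracketed terms are nonnegative at the start and nonpositive at the end, so $z(t)$ sweeps the whole support of $\psi$. A change of variables and the mean value theorem give

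$$\mu\mu'=\int\psi(z(t))\,|\dot U(t)|\,dt=|\dot U(\xi)|\int\psi(z(t))\,dt,$$

with both integrals taken over this interval. ∎

**Example.** Take two sources. Let $i_1$ receive edges from both, and let $j_1$ receive an edge from one. Then $P=(i_1,j_1)$ has profile $\mathcal IU$, so $\mu(P)>0$. Take $P\otimes P$ as the pair of sinks. This graph has 12 vertices, and both sinks have path polynomial $1+2z+4z^2+6z^3$. By Lemma 3 and Theorem 1, sink 1 wins for all legal parameters.

## 3.2 A Doubly Exponentially Small Signal

Repeated squaring only shrinks a signal that is already small. So we first halve the signal of the example a number of times. Put

$$i_{\ell+1}=\langle i_\ell,j_\ell\rangle,\qquad j_{\ell+1}=\langle j_\ell,j_\ell\rangle,\qquad Q_0=(i_r,j_r),\qquad Q_{d+1}=Q_d\otimes Q_d.$$

For $r,k\ge1$, the **$(r,k)$-seed** is this construction up to $Q_k$, which lies in layer $r+2k$.

**Proposition 2.** *Let $G$ be a graded DAG on $n$ vertices whose layers $V_0,\dots,V_{r+2k}$ form the $(r,k)$-seed. Suppose that $n$ is large and $r\ge9\log_2n$. Then $D_{Q_k}$ is nondecreasing, with limit*

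$$0<\kappa_k\le2^{-2^k}.$$

*If $r+2k<m$, then also $\mu(Q_k)\ge E^{-2^k}$.*

*Proof.* Let $\kappa_d$ be the limit of $D_{Q_d}$.

**Step 1: Lower bounds.** We have $w_{i_1}-w_{j_1}=\mathcal IU$ and

$$w_{i_{\ell+1}}-w_{j_{\ell+1}}=\mathcal Iw_{i_\ell}-\mathcal Iw_{j_\ell}.$$

So $D_{Q_0}$ is nondecreasing. By Lemma 1(c), $\kappa_0\ge\frac\theta4b^rt_1^{r+1}/(r+1)!\ge1/E$. The later profiles $D_{Q_d}$ are nondecreasing by Lemma 3.

Let $Q_d$ lie in layer $\ell<m$. Its profile equals $\kappa_d$ after $\tau_{\ell-1}^+$, and both of its members are active until $\tau_\ell^-$. So Lemmas 2(b) and 3 give

$$\frac{\kappa_d}E\le\mu(Q_d)\le bT\kappa_d,\qquad\text{and for }d<k,\quad \kappa_{d+1}=\frac{b\,\mu(Q_d)^2}{|\dot U(\xi)|}. \tag{4}$$

Since $|\dot U|\le an\theta$, we get $\kappa_{d+1}\ge\kappa_d^2/E$. Both lower bounds follow.

**Step 2: Halving.** The vertex $j_{r+1}=\langle j_r,j_r\rangle$ is present, as part of $Q_0\otimes Q_0$. We claim that for $1\le\ell\le r$,

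$$w_{i_\ell}\le(1-q)\,w_{j_\ell}+q\,w_{j_{\ell+1}},\qquad q=2^{1-\ell}.$$

For $\ell=1$ this is Proposition 1(a). Suppose that it holds for some $\ell<r$. Since $\mathcal I$ is monotone and convex,

$$w_{i_{\ell+1}}\le U+(2-q)\,\mathcal Iw_{j_\ell}+q\,\mathcal Iw_{j_{\ell+1}}=\left(1-\tfrac q2\right)w_{j_{\ell+1}}+\tfrac q2\,w_{j_{\ell+2}}.$$

This proves the claim. Evaluate it for $\ell=r$ at $t=\tau_{r-1}^+$, where $w_{j_r}\ge0$ and $w_{j_{r+1}}\le\theta e^{-\delta t}$. We obtain $e^{\delta\tau_{r-1}^+}\kappa_0\le2^{1-r}\theta$.

**Step 3: Squaring.** For $Q_d$ in layer $\ell$, put $K_d=e^{\delta\tau_{\ell-1}^+}\kappa_d$. In (4) we have $|\dot U(\xi)|\ge\nu e^{-\delta\tau_{\ell+1}^+}$. So Lemma 2(a) gives

$$K_{d+1}\le\frac{b^3T^2}{\nu}\,e^{2\delta(\tau_{\ell+1}^+-\tau_{\ell-1}^+)}K_d^2=O(n^7\log^2n)\,K_d^2\le n^8K_d^2.$$

By Step 2, $n^8K_0\le2\theta/n\le\frac12$. Hence $\kappa_k\le n^8K_k\le2^{-2^k}$. ∎

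## 3.3 Exponentially Slow Commitment

*Proof of Theorem 2.* Take the seed with $r=\lceil9\log_2n\rceil$ and $k=\lfloor n/8-(r+1)/2\rfloor$, and let $Q_k$ be the pair of sinks. In the middle layer of a product, only one vertex of each twin pair survives the deletion. So each layer has at most four vertices, and the total is at most $4(r+2k+1)\le n$. Also $2^k\ge2^{n/8}/(4n^{4.5})$.

Proposition 2 gives $0<S_1-S_2=\kappa_k\le2^{-2^k}$. Theorem 1 now gives (a) and (b), and Remark 1 gives the equality of the path polynomials.

For (c), add $a^{-1}e^{\delta T}\kappa_k(e_2-e_1)$ to $x(T)$. Both vertices are sinks, so $W(e_2-e_1)=a(e_2-e_1)$. The change therefore exchanges $y_1(T)$ and $y_2(T)$ and fixes the other coordinates of $y$. Since the non-sinks are silent after $T$, exchanging $y_1$ and $y_2$ from then on gives another solution of (1). So the new point lies in the basin of sink 2.

Flow this point back to time 0. The vector field is $O(n)$-Lipschitz, so we arrive within $e^{O(nT)}\kappa_k\le E\,2^{-2^k}$ of the start. ∎

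# Chapter 4 | Attractor Prediction and Exact Arithmetic

**Theorem 3.** *There is a polynomial-time construction, independent of the parameters, that turns a straight-line program of length $s$ into a graded DAG on $O(s^2)$ vertices whose sinks have equal localized path polynomials. If $s$ is large and $g_s\ne0$, then from each uniform start:*

(a) *sink 1 wins if $g_s>0$, and sink 2 wins if $g_s<0$;*

(b) *the commitment time is at most $9^s$.*

*Hence, for every legal choice of parameters, finding the winner of a graded DAG is PosSLP-hard under polynomial-time many-one reductions.*

The factor $b/|\dot U(\xi)|$ in Lemma 3 is unknown, and it varies from gate to gate. But if the neurons of each layer switch off almost simultaneously, it is almost the same for all gates in that layer. It then only changes the unit in which values are measured.

## 4.1 One Stage of Arithmetic

**Lemma 4.** *Suppose that $\ell+3<m$ and that $\tau_{\ell'}^+-\tau_{\ell'}^-\le h\le n^{-3}$ for $\ell'=\ell+1,\ell+2,\ell+3$. There is a number $\Lambda_\ell\ge1/E$ such that every signal $Y=(P\otimes Q)\oplus(P'\otimes Q')$ built from layer $\ell$ satisfies*

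$$\mu(Y)=\Lambda_\ell\big((1+\rho)\,\mu(P)\mu(Q)+(1+\rho')\,\mu(P')\mu(Q')\big)$$

*for some $\rho,\rho'$ with $|\rho|,|\rho'|\le Eh$.*

*Proof.* For any signal $X=(i,i')$ in a layer $\ell'$, write $[w_i]_+-[w_{i'}]_+=\chi_XD_X$. Here we can take $0\le\chi_X\le1$, with $\chi_X=1$ before $\tau_{\ell'}^-$ and $\chi_X=0$ after $\tau_{\ell'}^+$. With $X=P\otimes Q$ and $X'=P'\otimes Q'$, equation (3) gives

$$\mu(Y)=b^2\iint_{0\le u\le t}\chi_Y(t)\big(\chi_X(u)D_X(u)+\chi_{X'}(u)D_{X'}(u)\big)\,du\,dt.$$

By Lemma 3, $D_X=b|\dot U(\xi)|^{-1}\mu(P)\mu(Q)\,\omega$, where $0\le\omega\le1$, with $\omega=0$ before $\tau_{\ell+1}^-$ and $\omega=1$ after $\tau_{\ell+1}^+$. So the coefficient of $\mu(P)\mu(Q)$ is

$$\frac{b^3}{|\dot U(\xi)|}\iint_{0\le u\le t}\omega(u)\chi_X(u)\chi_Y(t)\,du\,dt.$$

The integrand equals 1 on the region $\tau_{\ell+1}^+<u<\tau_{\ell+2}^-$, $u<t<\tau_{\ell+3}^-$. By Lemma 2(b), this region has area $A\ge1/E$. Elsewhere the integrand vanishes, except on three strips of width $h$ in $[0,T]^2$. So the integral lies in $[A,A+3hT]$.

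By Lemma 1, the function $\ln|\dot U|=-\delta t+\ln|v|$ is $O(n^3)$-Lipschitz after $t_*$. So $|\dot U(\xi)|=(1+O(n^3h))\,|\dot U(\tau_{\ell+1}^-)|$. The same estimates hold for $X'$. Take $\Lambda_\ell=b^3A/|\dot U(\tau_{\ell+1}^-)|$. ∎

## 4.2 Running a Program

*Proof of Theorem 3.*

**Step 1: The graph.** Begin with the $(s,2s)$-seed, which ends in layer $5s$ with the signal $Q_{2s}=(i,i')$. In stage 0, the signal $(i,i')$ represents 1 and the signal $(i,i)$ represents 0.

For $d=1,\dots,s$, stage $d$ has signals in layer $5s+3d$ representing $0,g_0,\dots,g_d$. Each of these numbers can be written, using numbers $g,g'$ from the previous stage, in one of the forms

$$g\cdot1+0\cdot0,\qquad g\cdot1+(\pm g')\cdot1,\qquad g\cdot g'+0\cdot0.$$

Build its signal from the same expression with $\otimes$, $\oplus$ and $-$. Let $Z$ be the signal for $g_s$ in stage $s$, and let $Z\oplus Z$ be the pair of sinks.

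Then $s\le n=O(s^2)$ and $S_1-S_2=2\mu(Z)$. The sinks have equal path polynomials by Remark 1. If $g_s\ne0$, then $Z$ depends on the stage 0 signal for 1, so the seed survives the deletion. For large $s$ we have $s\ge9\log_2n$, and Proposition 2 applies.

**Step 2: Each layer switches off almost at once.** Let $\Delta_\ell$ be the supremum of $|w_i(t)-w_j(t)|$ over $i,j\in V_\ell$ and $t\ge0$. Proposition 2 gives $\Delta_{5s}\le2^{-4^s}$. For $5s\le\ell<m$, equation (3) gives $\Delta_{\ell+1}\le2bT\Delta_\ell$. So $\Delta_\ell\le E\,2^{-4^s}$ in all these layers.

On $[\tau_\ell^-,\tau_\ell^+]$, each $j\in V_\ell$ has $\dot w_j=\dot U\le-\nu e^{-\delta T}$. Since $w_j(\tau_\ell^-)\le\Delta_\ell$, we get $\tau_\ell^+-\tau_\ell^-\le E\,2^{-4^s}$. So Lemma 4 applies at every stage, with relative errors at most

$$\bar\rho=2^{-4^s+O(s^6)}.$$

**Step 3: The errors stay small.** Define units by $\lambda_0=\mu(Q_{2s})>0$ and $\lambda_{d+1}=\Lambda_{5s+3d}\lambda_d^2$. Let $\eta_d$ be the largest value of $|\mu(X)/\lambda_d-g|$ over the surviving signals $X$ of stage $d$, where $X$ represents $g$. Then $\eta_0=0$.

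All represented numbers have absolute value at most $B=2^{2^s}$. As long as $\eta_{d-1}\le1$, Lemma 4 gives

$$\eta_d\le2\big(3B\eta_{d-1}+4B^2\bar\rho\big).$$

For large $s$ we have $(8B)^{s+1}\bar\rho\le\frac12$. So by induction, $\eta_d\le(8B)^{d+1}\bar\rho\le\frac12$ for every $d\le s$.

Since $g_s$ is a nonzero integer, $S_1-S_2$ has the sign of $g_s$, and $|S_1-S_2|\ge\lambda_s$. Theorem 1 gives (a).

We also have $\lambda_0\ge E^{-4^s}$ and $\lambda_{d+1}\ge\lambda_d^2/E$, so $\lambda_s\ge E^{-8^s}$. By Theorem 1 the commitment time is $O(8^ss^6)$, which gives (b).

Finally, any instance of PosSLP can be put in the required form by replacing its output $N$ with $2N-1$ and padding the program. ∎

# Chapter 5 | Sharpness of the Lower Bound

## 5.1 In-Degree One

**Proposition 3.** *Let $G$ be a DAG with $n\ge2$ and maximum in-degree at most 1. From a uniform start, the trajectory converges to the fixed point supported on the endpoints of the longest paths.*

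*Proof.* Layer the vertices by depth. The in-degrees do not decrease from layer to layer, so the proof of Proposition 1 applies. By (3), all vertices of a layer have the same $w$. Every layer but the last contains a vertex with an outgoing edge, so the proof of Lemma 2(a) shows that all of these layers switch off. The $d$ vertices of the last layer stay active, because $v<0$. By (1), their common input converges to $\theta/(1+a(d-1))$. ∎

So in-degree two is the least at which the problem can be hard.

## 5.2 A Matching Algorithm for Graded DAGs

**Theorem 4.** *Fix rational legal parameters. Suppose that we are given a graded DAG, a value $c\in\{0,\theta\}$, and an integer $H\ge2$ in binary. We are promised that the trajectory from $y=c\mathbf 1$ has a winner and commits by time $H$. Then the winner can be found in polynomial time with a PosSLP oracle. By Theorem 3, this promise problem is therefore polynomial-time Turing equivalent to PosSLP.*

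We use two published facts. An *operation* is an exact $+,-,\times,\div$ or comparison.

- A polynomial-time algorithm that performs operations at unit cost, starting from rational constants, can be simulated in polynomial time with a PosSLP oracle [4].
- On a fixed bounded interval, $\exp$, $\sin$ and $\cos$ can be computed to within $2^{-K}$ with $(\log K)^{O(1)}$ operations [10, 11].

It follows that if a rational matrix $N$ has description length and norm $n^{O(1)}$, and $0\le t\le n^{O(1)}$, then $e^{tN}$ can be computed to within $2^{-K}$ with $(n\log K)^{O(1)}$ operations. Indeed, $e^{tN}$ is the Hermite interpolant of $e^{tz}$ at the eigenvalues, evaluated at $N$. Distinct eigenvalues are at least $2^{-n^{O(1)}}$ apart. Square-free factorization and root isolation find them, with their multiplicities, in polynomial time, and Newton's method then doubles their precision at each step. Large arguments of the exponential are handled by halving and squaring.

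*Proof of Theorem 4.* We may assume that $n$ is large. A *schedule* assigns a time $\hat\tau_j\le\infty$ to each neuron, with $\hat\tau_j=\infty$ for the sinks. Let $\hat y$ solve (1) from $c\mathbf 1$, with every occurrence of $[y_j]_+$ replaced by $\hat y_j$ before $\hat\tau_j$ and by 0 afterwards. Put $\hat v=\theta-a\sum_j[\hat y_j]_+$.

We can evaluate $\hat y(t)$ with at most $n$ matrix exponentials of size $n+1$. We do so to accuracy $h^2$ in Step 1 and $\eta^2$ in Steps 2 and 3, which the error terms below absorb.

By Lemma 1, $|\dot y_j|=O(n)$ and $\dot y_j$ is $O(n^2)$-Lipschitz. Let $J_j$ be the interval between $\tau_j$ and $\hat\tau_j$, taken to be empty if both are infinite. Grönwall's inequality gives

$$\|\hat y(t)-y(t)\|_\infty\le O(n)\sum_j\int_{J_j\cap[0,t]}e^{an(t-u)}|u-\tau_j|\,du. \tag{5}$$

The in-neighbors of $j$ are silent at $\tau_j$. So for finite $\tau_j$,

$$y_j(t)=v(\tau_j)(t-\tau_j)+O(n^2)(t-\tau_j)^2,\qquad v(\tau_j)\le-\nu. \tag{6}$$

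**Step 1: Locate the switching times to within $h=2^{-n^4}$.** Start with every $\hat\tau_j=\infty$ and fix the times of the non-sinks one by one. Suppose that those fixed so far are correct to within $h$. Let $\tau$ be the least true switching time of an unfixed non-sink. For $t\le\tau+n^{-5}$, the error in (5) is at most $Eh^2+O(n^2)[t-\tau]_+^2$.

Say that $t$ *passes, with witness $j$*, if $\hat v(t)\le-\nu/2$ and $j$ is an unfixed non-sink with $\hat y_j(t)\le0$. By (6), every $t\in[\tau+h/4,\tau+n^{-5}]$ passes.

Conversely, suppose that $t\le\tau+h$ passes with witness $j$. Then $y_j(t)\le Eh^2$ and $v(t)\le-\nu/3$, and the latter bound persists by Lemma 1(b). While $j$ is active, Proposition 1 gives $\dot y_j\le(\delta+2b)y_j+v$. So $y_j$ falls at rate at least $\nu/4$ until it reaches 0, and $\tau_j\le t+h/4$. In particular, no $t<\tau-h/4$ passes.

Scan the multiples of $n^{-5}/2$ until one passes. This takes polynomially many tests, since $\tau\le T$. Then bisect until a failing time and a later passing time $t$ are within $h/4$. The witness $j$ at $t$ satisfies

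$$t-h/2\le\tau\le\tau_j\le t+h/4.$$

Fix $\hat\tau_j=t$ and repeat.

**Step 2: Refine them together.** Suppose that all the non-sink times are correct to within $\eta\le h$. By Lemma 2(b), both sinks are active until $T+2\eta$. So up to that time the error in (5) is at most $E\eta^2$. Replace each finite $\hat\tau_j$ by

$$\hat\tau_j-\hat y_j(\hat\tau_j)/\hat v(\hat\tau_j).$$

By (6) and the Lipschitz bound on $v$, the new errors are at most $E\eta^2\le\eta^{3/2}$. After $O(\log H)$ rounds we have $\eta\le he^{-\delta H}$.

**Step 3: Compare the sinks.** Let $t$ be $\eta$ plus the largest finite $\hat\tau_j$, so that $T\le t\le T+2\eta$. Then $y_1(t)-y_2(t)=e^{\delta t}(S_1-S_2)$. The promise and Theorem 1 give $|S_1-S_2|\ge\theta e^{-\delta(H+1)}$, which exceeds $2E\eta^2$. So the sign of $\hat y_1(t)-\hat y_2(t)$ names the winner. ∎

# Chapter 6 | Conclusions and Open Questions

We asked how hard it is to tell what a known circuit will choose. From a uniform start, the trajectory of a graded DAG is combinatorially simple: the layers fall silent in order, and no neuron fires again. Even so, the circuit can take exponentially long to commit, and its choice can encode the sign of any nonzero straight-line program.

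This limits the possible answers to Question 3 of [1]. The sinks of our graphs have equal filtered in-degrees, so Algorithm 2 is inconclusive on them. Their path polynomials are equal too. Any improvement that is always correct and runs in polynomial time would put PosSLP in P. That barrier is conditional, whereas Theorem 2 is unconditional. Both concern the worst case, and neither rules out better accuracy on random DAGs.

## Open Questions

**Question 1:** Is the commitment time from a uniform start at most $2^{O(n)}$ whenever there is a winner?

This would make Theorem 2 tight up to the constant in the exponent, and would remove the need for $H$ in Theorem 4.

**Question 2:** Does Theorem 4 hold for all DAGs?

Our algorithm relies on each neuron switching off at most once, and doing so transversally. We have not proved either property for general DAGs.
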